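\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A note on the mass matrix preconditioner on domains with smooth boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greif and He found that multiplying the finite-difference Laplacian by the finite element mass matrix reduces its condition number on the unit square and cube by the asymptotic factors $9/2$ and $2^9/3^4\approx 6.32$. We show that, with the staircase Dirichlet discretization, no bounded $C^1$ domain attains these factors. In dimension $d\ge2$, modes trapped at diagonal parts of the boundary limit the asymptotic factor to a constant $\rho_d$, which is independent of the domain and solves an explicit scalar equation. We obtain $\rho_2\approx4.43$, $\rho_3\approx6.01$ and $\rho_d\sim\sqrt{32\pi d/3}$, whereas on the cube the factor grows linearly in $d$. For $d=2$, $d=3$ and $d\ge100$ we prove that $\rho_d$ is the exact limit when the staircase is locally monotone, as it is for the disc inscribed in the unit square and for a cube with rounded edges. In 2D and 3D, reweighting the entries next to the boundary recovers $9/2$ and $2^9/3^4$ on every bounded domain, with no new nonzeros.
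\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the Poisson equation
\[
-\Delta u=f
\]
on a bounded domain $\Omega\subset\mathbb{R}^d$, $d\ge2$, with homogeneous Dirichlet conditions. We take the mesh size $h=\frac1{n+1}$ and use the staircase discretization: the unknowns are indexed by $\Omega_h=\{k\in\Z^d: hk\in\Omega\}$, and all other values are zero. Powers of $h$ do not affect condition numbers and are dropped. If $A^{(j)}$ denotes the stencil $[\,-1\ \ 2\ \ -1\,]$ in direction $j$, the Laplacian and the mass matrix of multilinear finite elements on $\Z^d$ are
\[
A=\sum_{j=1}^d A^{(j)},\qquad M=\prod_{j=1}^d\Big(I-\frac16A^{(j)}\Big).
\]
A subscript $S\subset\Z^d$ denotes the principal submatrix indexed by $S$. We study the ratio
\[
r(\Omega,h)=\frac{\kappa(A_{\Omega_h})}{\kappa(M_{\Omega_h}A_{\Omega_h})},
\]
where $\kappa$ is the quotient of the extreme eigenvalues.

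Following their work on Vanka smoothers \cite{GH2}, Greif and He \cite{GH} proposed multiplication by $M$ as a preconditioner for the conjugate gradient (CG) method. On the unit cube the two matrices commute, and their computation, carried out in any dimension, gives the limiting ratio
\begin{equation}\label{eq:rd}
r_d=\frac{2(d+1)}3\Big(1+\frac1d\Big)^d,\qquad r_2=\frac92,\quad r_3=\frac{2^9}{3^4},\quad r_d\sim\frac{2e}{3}\,d .
\end{equation}
They pointed out that the gain increases with the dimension. Related stencils were later optimized as smoothers by local Fourier analysis \cite{HLW}, which takes no account of the boundary.

This leads us to ask whether \eqref{eq:rd} is a property of the two stencils or of the cube. The restriction of either matrix to a subset has its spectrum within the range of its symbol, but this need not hold for the product of the restrictions. We prove that on every bounded $C^1$ domain $\limsup_{h\to0} r(\Omega,h)\le\rho_d$, where $\rho_d$ is the root in $(0,r_d)$ of
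\begin{equation}\label{eq:secular}
\frac1{2\pi}\int_{-\pi}^{\pi}-\log\Big(1-\rho\,\sin^2\frac\theta2\,\Big(\frac{2+\cos\theta}3\Big)^d\Big)\frac{d\theta}{4\sin^2(\theta/2)}=1 .
\end{equation}
For $d=2,3$ and $d\ge100$ the bound is attained whenever the staircase is locally monotone. Informally, the cause is the part of the boundary with normal $(1,\dots,1)$. A node there has $d$ neighbours outside the domain, and $M$ keeps a fraction of order $d^{-1/2}$ of a vector that is constant on this layer of nodes. The result is an eigenvalue of order $\sqrt d$, while the product of the symbols stays below $6/e$.

Boundary modes that Fourier analysis misses are classical in stability theory \cite{GKS}, and in multigrid they are dealt with by extra relaxation near the boundary \cite{Brandt}. The order $\sqrt d$ is also that of the average number of edges per vertex of the discrete cube that a hyperplane can cut \cite{ONeil}. Our tools are spectral factorization \cite{GS} and a bound by analytic functions in the spirit of the Nehari-type problems in \cite{Helton}. We know of no earlier analysis of this preconditioner beyond boxes.

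Section~\ref{sec:convergence} contains the analysis of the ratio. In Section~\ref{sec:correction} we remove the loss in 2D and 3D by changing $M$ at the boundary. Section~\ref{sec:numerical} evaluates the constants, and Section~\ref{sec:conc} lists what remains open.

\section{Convergence analysis}
\label{sec:convergence}

Let $\phi(\xi)=((2+\xi)/3)^d$. For $z=e^{i\theta}$ we write $b=|1-z|^2=2-2\cos\theta$ and $\phi=\phi(\cos\theta)$, and $\langle\cdot\rangle$ denotes the mean over the unit circle. At a point $(z_1,\dots,z_d)$ of the torus put $\omega=\frac1d\sum_jz_j$ and $\xi=\re\omega$. By the arithmetic-geometric mean inequality, the symbols of $A$ and $M$ satisfy
\begin{equation}\label{eq:symbols}
a=2d(1-\xi),\qquad m=\prod_{j=1}^d\frac{2+\re z_j}3\le\phi(\xi),
\end{equation}
with equality when the $z_j$ coincide. Hence $\max(ma)=d\max(b\phi)=4d/r_d$, attained at $\xi_0=\frac{d-2}{d+1}$. For finite or infinite $S\subset\Z^d$ define
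\[
\Lambda(S)=\big\|A_S^{1/2}M_SA_S^{1/2}\big\| ,
\]
the top of the spectrum of $M_SA_S$. The first two lemmas are standard in nature. They show that only this quantity matters, and that it is determined locally.

\begin{lemma}\label{lem:small}
Let $\Omega$ be bounded, open and nonempty. Suppose that $cI\preceq B\preceq I$ and $I-B\preceq c'A_{\Omega_h}$, with $c,c'>0$ independent of $h$. Then
\[
\frac{\kappa(A_{\Omega_h})}{\kappa(BA_{\Omega_h})}=\frac{4d+o(1)}{\lambda_{\max}(BA_{\Omega_h})}\qquad(h\to0).
\]
In particular, $r(\Omega,h)=(4d+o(1))/\Lambda(\Omega_h)$.
\end{lemma}

\begin{proof}
As $h\to0$ the set $\Omega_h$ contains arbitrarily large cubes, so $\lambda_{\max}(A_{\Omega_h})\to4d$ and $\lambda:=\lambda_{\min}(A_{\Omega_h})\to0$. We have $I\preceq B^{-1}\preceq I+(c'/c)A_{\Omega_h}$, so $\lambda_{\min}(BA_{\Omega_h})$ lies between $\lambda/(1+c'\lambda/c)$ and $\lambda$. The mass matrix satisfies the hypotheses because $3^{-d}\le m\le1$ and $1-m\le a/6$.
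\end{proof}

Let $V_j$ be the shift in direction $j$, with symbol $z_j$, and let $P_S$ be the projection onto $\ell^2(S)$. With $\alpha=2-\sqrt3$ and $C=\prod_j(I+\alpha V_j)/(1+\alpha)$ we have $M=C^TC$. The positive semidefinite matrix
\[
K_S=CP_SAP_SC^T
\]
on $\Z^d$ therefore has the same nonzero spectrum as $M_SA_S$, with multiplicities. Its absolute row sums are at most $4d$. Its $(k,l)$ entry vanishes if $|k-l|_\infty>2$, and depends only on $S$ within distance $1$ of $k$ and $l$. By a \emph{window} of side $R$ we mean a cube in $\Z^d$ with $R$ points along each edge.

\begin{lemma}\label{lem:local}
If on each window of side $R+2$ the set $S$ agrees with some set $S'$ for which $\Lambda(S')\le\Lambda$, then $\Lambda(S)\le\Lambda+8d^2/R$.
\end{lemma}

\begin{proof}
Tile $\Z^d$ by windows of side $R$ and delete the entries of $K_S$ that join different tiles. Each remaining block is a block of some $K_{S'}$, so the result has norm at most $\Lambda$. Averaging over the $R^d$ translates of the tiling gives $K_S$ with every nonzero entry multiplied by a number in $[1-2d/R,1]$. This matrix differs from $K_S$ by at most $4d\cdot2d/R$ in norm.
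\end{proof}

We next construct $\rho_d$, together with a polynomial that will give both the lower and the upper bound on $\Lambda$.

\begin{lemma}\label{lem:H}
For $d\ge2$, equation \eqref{eq:secular} has exactly one root $\rho_d$ in $(0,r_d)$, and
\begin{equation}\label{eq:asym}
\rho_d=\sqrt{32\pi d/3}-\sqrt2\,\pi+O(d^{-1/2})\qquad(d\to\infty).
\end{equation}
Put $t=\rho_d/4$. There is a real polynomial $H$ of degree $d-1$ such that $q=z+t(1-z)^2H$ has no zeros in $|z|\le1$, and on the unit circle
\begin{equation}\label{eq:riccati}
|q|^2=1-tb\phi,\qquad 2\re H-tb|H|^2=\phi .
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ be any real polynomial with $q(1)=1$ and no zeros in $|z|<1$. Poisson's formula gives $\log q(s)=(1-s^2)\langle|z-s|^{-2}\log|q|\rangle$ for $0<s<1$. We divide by $1-s$ and let $s\to1$. Since $|z-s|^2\ge sb$ and $\log|q|=O(\theta^2)$ near $\theta=0$, dominated convergence yields
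\begin{equation}\label{eq:qprime}
q'(1)=-\big\langle b^{-1}\log|q|^2\big\rangle .
\end{equation}

Equation \eqref{eq:secular} reads $J(\rho/4)=1$, where $J(\tau)=-\langle b^{-1}\log(1-\tau b\phi)\rangle$. The function $J$ is continuous and strictly increasing on $[0,r_d/4]$, and $J(0)=0$. With $y=(2+\cos\theta)/(2+\xi_0)$,
\[
1-\frac{r_d}4b\phi=1-(d+1)y^d+dy^{d+1}=(1-y)^2(1+2y+\dots+dy^{d-1}).
\]
This equals $1$ at $\theta=0$, and the last factor is strictly increasing in $\cos\theta$. Thus, almost everywhere,
\[
1-\frac{r_d}4b\phi<\Big(\frac{\cos\theta-\xi_0}{1-\xi_0}\Big)^2=|q_0|^2,\qquad q_0=\frac{1-2\xi_0z+z^2}{2-2\xi_0}.
\]
The zeros of $q_0$ lie on the circle, so \eqref{eq:qprime} gives $J(r_d/4)>q_0'(1)=1$. The root therefore exists and is unique.

The cosine polynomial $1-tb\phi$ is strictly positive. By the Fej\'er--Riesz theorem it equals $|q|^2$ for a real polynomial $q$ of degree $d+1$ with $q(1)=1$ and no zeros in $|z|\le1$. By \eqref{eq:qprime}, $q'(1)=J(t)=1$, so $H=(q-z)/(t(1-z)^2)$ is a polynomial. On the circle $(1-z)^2=-zb$, whence $q/z=1-tbH$. Taking squared moduli gives the second identity in \eqref{eq:riccati}.

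Finally, put $t_0=\sqrt{2\pi d/3}$. Laplace's method gives $\langle\phi\rangle=1/t_0$ and $\langle b\phi^2\rangle=3/(2\sqrt2\,d\,t_0)$, each with relative error $O(1/d)$. From $1=J(t)\ge t\langle\phi\rangle$ we get $t=O(\sqrt d)$, and so $tb\phi=O(d^{-1/2})$ uniformly. Expanding the logarithm,
\[
1=t\langle\phi\rangle+\tfrac12t^2\langle b\phi^2\rangle+O(1/d).
\]
Hence $t=t_0-\pi/(2\sqrt2)+O(d^{-1/2})$, which is \eqref{eq:asym}.
\end{proof}

From now on $t=\rho_d/4$. The key step is that the second identity in \eqref{eq:riccati} extends into the disc as an inequality.

\begin{lemma}\label{lem:disc}
Let $d=2$, $d=3$ or $d\ge100$. For $|\omega|\le1$ and $\xi=\re\omega$,
\[
F(\omega):=2\re H(\omega)-2t(1-\xi)|H(\omega)|^2\ \ge\ \phi(\xi).
\]
\end{lemma}

\begin{proof}
Write $H=\sum\eta_kz^k$ and $s=1-|\omega|^2$. The function $F$ is a polynomial in $\xi$ and $s$, and by \eqref{eq:riccati} it reduces to $\phi(\xi)$ at $s=0$.

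When $d=2$, we have $|H|^2=\eta_0^2+2\eta_0\eta_1\xi+\eta_1^2(1-s)$, and therefore $F-\phi=2ts(1-\xi)\eta_1^2\ge0$.

When $d=3$, the relation $\re\omega^2=2\xi^2-1+s$ gives
\[
F-\phi=2s\Big[\eta_2+t(1-\xi)\big(\eta_1^2+2\eta_1\eta_2\xi+(2-s)\eta_2^2-2\eta_0\eta_2\big)\Big].
\]
It suffices to show that $\eta_1,\eta_2\ge0$ and $(\eta_1-\eta_2)^2\ge2\eta_0\eta_2$. Regard the second identity in \eqref{eq:riccati} as an identity between polynomials in $\cos\theta$. Its value at $1$, its derivative at $1$ and its leading coefficient give the first three of the relations
\begin{equation}\label{eq:coeff}
\sum\eta_k=\frac12,\quad \sum k^2\eta_k=\frac d6-\frac t4,\quad t\eta_0\eta_{d-1}=6^{-d},\quad 4tH(-1)=1+\sqrt{1-4t/3^d},
\end{equation}
which hold for all $d\ge2$. The fourth follows from the first identity in \eqref{eq:riccati} and $q(-1)>0$. For $d=3$, put $p=\frac12(1+\sqrt{1-4t/27})$. Then
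\[
\eta_0=\frac{3+t+3p/t}{16},\qquad\eta_1=\frac{1-p/t}4,\qquad\eta_2=\frac{1-t+p/t}{16},
\]
and the third relation becomes
\begin{equation}\label{eq:t3}
\frac{3p^2}t+6p+(3-2p)t-2t^2-t^3=\frac{32}{27}=1.1851\ldots
\end{equation}
For $0<t<r_3/4$ we have $0.9<p<1$. In this range the left side decreases in $t$ for fixed $p$ and increases in $p$, while $p$ decreases in $t$. It is thus strictly decreasing in $t$. Its values at $t=1.502$ and $t=1.503$ are $1.192\ldots$ and $1.179\ldots$, so $1.502<t<1.503$. This gives $0.093<\eta_1<0.094$ and $0.007<\eta_2<0.008$, and so
\[
(\eta_1-\eta_2)^2>0.0072>\frac1{108\,t}=2\eta_0\eta_2 .
\]

When $d\ge100$, fix $|\omega|<1$ and let $\mathcal P_\omega[g]=s\langle g\,|z-\omega|^{-2}\rangle$ be the Poisson integral. For a polynomial $f$ put $f_\omega=(f(z)-f(\omega))/(z-\omega)$. For polynomials $f,g$ we then have
\[
\mathcal P_\omega[f\bar g]=f(\omega)\overline{g(\omega)}+s\langle f_\omega\overline{g_\omega}\rangle .
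\]
Let $w=1-t(1-z)H$, so that $F=2\re(H\bar w)$. Let $L=1-tH(\omega)(z-\omega)$ and $U=(LH)_\omega=H_\omega-tH(\omega)H$. A direct computation gives $(Lw)_\omega=-t(1-z)U$. Since $F=\phi$ on the circle,
\[
\mathcal P_\omega[\phi|L|^2]=2\re\mathcal P_\omega[LH\,\overline{Lw}]=F(\omega)-ts\langle b|U|^2\rangle\le F(\omega).
\]
As $L(\omega)=1$, it is enough to prove that for every polynomial $L$ of degree at most one,
\[
\Psi(y):=\mathcal P_y[\phi|L|^2]-\phi(\re y)|L(y)|^2\ge0\qquad(|y|<1).
\]
The function $\Psi$ extends continuously by zero to the circle. Suppose that it has a negative minimum at $y$, and put $\nu=2+\re y\in(1,3)$. Then $L(y)\neq0$, and we may normalize $L=1-\beta(z-y)$. The first term of $\Psi$ is harmonic, so at $y$
\[
0\le\Delta\Psi=\phi(\re y)\,\frac{d-|d-2\nu\beta|^2}{\nu^2}.
\]
It follows that $|\beta|\ge(d-\sqrt d)/6\ge\frac32\sqrt d$.

On the other hand, $\mathcal P_y[\phi]\ge\phi(\re y)$ by Jensen's inequality. The Fourier coefficients $\phi_k$ of $\phi$ are nonnegative, even in $k$, and sum to $1$, so $|\langle\phi/(z-y)\rangle|=|\sum_{k\ge1}\phi_ky^{k-1}|\le\frac12$. Expanding $|L|^2$ gives
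\[
\Psi(y)\ge(1-|y|^2)\,|\beta|\,\big(|\beta|\langle\phi\rangle-1\big).
\]
Moreover,
\[
\langle\phi\rangle\ge\frac1{2\pi}\int_{-\sqrt6}^{\sqrt6}\Big(1-\frac{\theta^2}6\Big)^dd\theta
=\sqrt{\frac3{2\pi}}\,\frac{\Gamma(d+1)}{\Gamma(d+\frac32)}\ge\sqrt{\frac3{2\pi(d+1)}}\ge\frac2{3\sqrt d}.
\]
Thus $\Psi(y)\ge0$, a contradiction.
\end{proof}

Call $S\subset\Z^d$ \emph{monotone} if there are signs $\sigma_j$ such that $S+\sigma_je_j\subset S$ for all $j$. Every half-space is monotone, whether its normal is rational or not. We can now identify the worst monotone set.

\begin{theorem}\label{thm:eig}
Let $D=\{k\in\Z^d:k_1+\dots+k_d\ge0\}$.
\begin{enumerate}
\item[(a)] For every $d\ge2$, $\Lambda(D)\ge4d/\rho_d$.
\item[(b)] If $d=2$, $d=3$ or $d\ge100$, then $\Lambda(S)\le4d/\rho_d$ for every monotone set $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The matrix $K_D$ has finite range and commutes with translations along the boundary of $D$. Cutting off over a large part of the boundary shows that $\|K_D\|$ is at least the norm of its action on functions of $k_1+\dots+k_d$ alone. On such functions $A_D$ and $M_D$ act as $d\,T(b)$ and $T(\phi)$, where $T(\cdot)$ is the semi-infinite Toeplitz matrix with the given symbol. So it suffices to show that $1/t$ is an eigenvalue of $T(\phi)T(b)$.

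Identify sequences with power series, so that $T(g)$ multiplies by $g$ and discards the negative powers. Put $u=H/q$ and $f=1/q$, both analytic in $|z|\le1$. On the circle $q/z=1-tbH$, which gives
\[
tbu=f-\bar z .
\]
By \eqref{eq:riccati}, $\phi=H+\bar H(1-tbH)=H+\bar z\bar Hq$, which gives
\[
\phi f=u+\bar z\bar H .
\]
The terms $\bar z$ and $\bar z\bar H$ contain only negative powers. Hence $tT(b)u=f$ and $T(\phi)f=u$, and $\Lambda(D)\ge d/t$.

(b) After reflections we may assume that all $\sigma_j=1$. Then every $V_j$ maps $\ell^2(S)$ into itself. Given $v\in\ell^2(S)$, let $f=A_Sv$ and $u=H(\frac1d\sum_jV_j)f$; both belong to $\ell^2(S)$. By \eqref{eq:symbols} and Lemma~\ref{lem:disc}, on the whole torus
\[
m\le2\re H(\omega)-\frac td\,a\,|H(\omega)|^2 .
\]
Plancherel's theorem now gives
\[
(M_SA_Sv,A_Sv)\le2(u,A_Sv)-\frac td(A_Su,u)\le\frac dt(A_Sv,v).
\]
Since $A_S^{1/2}$ has dense range, $\Lambda(S)\le d/t$.
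\end{proof}

We say that $\Omega_h$ is \emph{locally monotone} along a sequence $h\to0$ if, for each $R$ and all sufficiently small $h$ in the sequence, it agrees on every window of side $R$ with some monotone set. Our main result on the two condition numbers follows.

\begin{theorem}\label{thm:ratio}
Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be a bounded domain of class $C^1$.
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$ there is $c>0$ such that, for all small $h$, at least $ch^{1-d}$ eigenvalues of $M_{\Omega_h}A_{\Omega_h}$ exceed $4d/\rho_d-\varepsilon$. In particular,
\[
\limsup_{h\to0}r(\Omega,h)\le\rho_d<r_d .
\]
\item[(b)] If $d=2$, $d=3$ or $d\ge100$, and $\Omega_h$ is locally monotone along a sequence $h\to0$, then $r(\Omega,h)\to\rho_d$ along that sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:eig}(a) there are $R$ and a unit vector $v$, supported in $|k|_\infty\le R-1$, with $(K_Dv,v)>4d/\rho_d-\varepsilon$. Call $k$ \emph{good} if $\Omega_h-k$ agrees with $D$ on $[-R,R]^d$. The translate of $v$ to a good point has the same Rayleigh quotient for $K_{\Omega_h}$. Translates to good points more than $2R$ apart are orthogonal and $K_{\Omega_h}$-orthogonal. By the min-max principle, it is enough to find at least $c'h^{1-d}$ good points for some $c'>0$.

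Let $x_*$ minimize $\sum_jx_j$ over $\overline\Omega$, and write $x'=(x_1,\dots,x_{d-1})$. Near $x_*$ the domain is given by $\sum_jx_j>\gamma(x')$, where $\gamma$ is $C^1$ and $\nabla\gamma(x_*')=0$. There, $k\in\Omega_h$ exactly when
\[
\sum_jk_j\ge\lfloor\gamma(hk')/h\rfloor+1 .
\]
Thus each $k'$ for which $\lfloor\gamma(h\,\cdot)/h\rfloor$ is constant on $k'+[-R,R]^{d-1}$ gives a good point.

Choose a small ball about $x_*'$ on which $|\nabla\gamma|_1\le1/(8R)$. If $\gamma$ is constant on this ball, every $k'$ with $hk'$ in the concentric ball of half the radius will do. Otherwise the ball contains a closed cube on which some $\partial_j\gamma$ does not vanish. Along the grid lines of this cube in direction $j$, the values $\gamma(hk')/h$ move monotonically, in steps between a positive constant and $1/8$. A fixed positive proportion of them therefore have fractional part in $[\frac14,\frac34]$. These $k'$ will do, because the value changes by at most $1/8$ within distance $R$. This proves the eigenvalue count, and Lemma~\ref{lem:small} gives the bound on $r$.

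(b) Lemma~\ref{lem:local} and Theorem~\ref{thm:eig}(b) give $\limsup\Lambda(\Omega_h)\le4d/\rho_d+8d^2/R$ for every $R$. Combine this with (a) and Lemma~\ref{lem:small}.
\end{proof}

Local monotonicity can fail when a grid line grazes the boundary. It holds for the usual model domains in the following sense.

\begin{lemma}\label{lem:examples}
With $h=1/(n+1)$, the sets $\Omega_h$ are locally monotone in the following cases.
\begin{enumerate}
\item[(i)] $\Omega$ is a convex $C^1$ domain in $(0,1)^2$ whose boundary touches all four sides, such as the inscribed disc, and $n\to\infty$.
\item[(ii)] $\Omega$ is the rounded cube $\{x\in\mathbb{R}^d:\operatorname{dist}(x,[\frac14,\frac34]^d)<\frac14\}$, and $n\to\infty$.
\item[(iii)] $\Omega$ is the ball inscribed in $(0,1)^3$, and $n\to\infty$ through a suitable set of natural density one.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a step $k\to k+e_j$ an \emph{entry} if it enters $\Omega_h$, and an \emph{exit} if it leaves it. If for no $j$ a window contains both kinds of step, then the points of $\Omega_h$ in the window generate a monotone set that agrees with $\Omega_h$ there. We rule out such pairs for fixed $R$.

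(i) Suppose that horizontal pairs occur for arbitrarily small $h$. They accumulate at a boundary point with a vertical normal, which by convexity lies on the top or bottom side. Near that side the horizontal sections of $\Omega$ are nested, so one of the two grid lines meets $\Omega$ in an interval of length $O(Rh)$. But this line is at distance at least $h$ from the side, which is tangent to $\partial\Omega$. The length of the interval divided by $h$ therefore tends to infinity, a contradiction. Vertical pairs are excluded in the same way.

(ii) Entries in direction $j$ occur only where $x_j\le\frac14+h$, and exits only where $x_j\ge\frac34-h$.

(iii) Put $N=n+1$ and $X_j=2k_j-N$, so that $\Omega_h$ is given by $|X|^2<N^2$. A window with an entry and an exit in direction $3$ has $|X_3|\le2R$ throughout. At the entry, $N^2-X_1^2-X_2^2=\ell$ for some $1\le\ell\le4R^2$. So $N^2-\ell$ is a sum of two squares, and the same holds for the other directions.

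For fixed $\ell$ this happens only for a set of $N$ of density zero. Indeed, a prime $p\equiv-1\pmod{8\ell}$ is $3$ modulo $4$ and has $\ell$ as a quadratic residue. It divides $N^2-\ell$ exactly once for a proportion $2(p-1)/p^2$ of all $N$, and then $N^2-\ell$ is not a sum of two squares. These events are independent for different $p$, and the proportions have a divergent sum by Dirichlet's theorem. A diagonal argument over $R$ gives a single set of density one.
\end{proof}

By Theorem~\ref{thm:ratio} and example (ii), the best limiting ratio over all bounded $C^1$ domains is exactly $\rho_d$ for $d=2,3$ and $d\ge100$. Rounding the edges of the cube thus changes the growth of the gain from order $d$ to order $\sqrt d$.

\section{A boundary correction}
\label{sec:correction}

The loss can be avoided by restricting the one-dimensional factors to $S$ before multiplying them. Let $M_j=I-\frac16A^{(j)}_S$, so that $\frac13I\preceq M_j\preceq I$, and average over all orderings:
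\[
B_S=\frac1{d!}\sum_{\pi}M_{\pi(1)}\cdots M_{\pi(d)} .
\]
The $(k,l)$ entry of $B_S$ is that of $M$, multiplied by the fraction of the shortest grid paths from $k$ to $l$ that stay in $S$. Thus $B_S$ has no new nonzeros, and it equals $M_S$ on a box. In 2D the rule halves the diagonal coupling across each re-entrant corner, and drops it if both intermediate nodes are missing. Symmetrized products of this kind were studied by Recht and R\'e \cite{RR}, where the two-matrix inequality used below can also be found.

\begin{theorem}\label{thm:fix}
Let $d=2$ or $d=3$. For every finite $S\subset\Z^d$ we have $B_S\succeq\frac1{243}I$ and $\lambda_{\max}(B_SA_S)\le4d/r_d$. For every nonempty bounded open set $\Omega$,
\[
\lim_{h\to0}\frac{\kappa(A_{\Omega_h})}{\kappa(B_{\Omega_h}A_{\Omega_h})}=r_d .
\]
\end{theorem}

\begin{proof}
Scalars stand for multiples of $I$. Put $G=\frac1d\sum_jM_j$, so that $A_S=6d(1-G)$. Put $Z_j=3M_j-2$ and $Z=\sum_jZ_j$, so that $\|Z_j\|\le1$.

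When $d=2$,
\[
B_S=G^2-\tfrac14(M_1-M_2)^2\preceq G^2,\qquad 18B_S=(Z+2)^2+4-Z_1^2-Z_2^2\succeq2 .
\]
Since $12g^2(1-g)\le16/9$ on $[0,1]$, the first two claims follow.

When $d=3$, put $X_j=M_j-G$, $Q=\sum_jX_j^2$ and $Y=G-\frac34$. Expanding with $\sum_jX_j=0$ gives
\[
B_S=G^3-\frac16(QG+GQ)+\frac16\sum_jX_j(2M_j-3G)X_j .
\]
Here $2M_j-3G=M_j-\sum_{i\ne j}M_i\preceq\frac13$. Also $Q=\sum_j(M_j-\frac23)^2-3(G-\frac23)^2\preceq\frac13$, so
\[
-(QY+YQ)\preceq3Q^2+\tfrac13Y^2\preceq Q+\tfrac13Y^2 .
\]
Consequently
\[
B_S\preceq G^3+\Big(-\frac14+\frac16+\frac1{18}\Big)Q+\frac1{18}Y^2\preceq G^3+\frac1{18}Y^2 .
\]
The right side commutes with $A_S$, and for $0\le g\le1$,
\[
\frac{243}{128}-18(1-g)\Big(g^3+\frac{(g-\frac34)^2}{18}\Big)=\Big(g-\frac34\Big)^2\Big(18g^2+10g+\frac{19}8\Big)\ge0 .
\]
This gives $\lambda_{\max}(B_SA_S)\le243/128=12/r_3$. For the lower bound on $B_S$ we use the following identity, which is checked by expansion and requires no commutativity:
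\begin{align*}
162B_S={}&\sum_j(2+Z-Z_j)(1+Z_j)(2+Z-Z_j)+\sum_{i\ne j}(1+Z_i)(1-Z_j)(1+Z_i)\\
&+3Z^2+10Z+30-7\sum_jZ_j^2 .
\end{align*}
The sums in the first line are positive semidefinite, and the second line is at least $3Z^2+10Z+9\succeq\frac23$. Hence $B_S\succeq\frac1{243}$.

In both dimensions $\|B_S\|\le1$. Furthermore, $I-B_S$ is a fixed linear combination of nonempty products of the matrices $A_S^{(j)}$. Since $0\preceq A^{(j)}_S\preceq4$ and $A_S^{(j)}\preceq A_S$, the quadratic form of each product is bounded in modulus by a constant times that of $A_S$. So Lemma~\ref{lem:small} applies. Finally, $B_{\Omega_h}$ agrees with $M$ away from the boundary. Taking for $v$ cut-off plane waves supported in the interior in the quotient $(B_{\Omega_h}A_{\Omega_h}v,A_{\Omega_h}v)/(A_{\Omega_h}v,v)$ shows that $\liminf\lambda_{\max}(B_{\Omega_h}A_{\Omega_h})\ge\max(ma)=4d/r_d$.
\end{proof}

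\section{Numerical values}
\label{sec:numerical}

For $d=2$, the relations \eqref{eq:coeff} give $\eta_0=\frac16+\frac t4$ and $\eta_1=\frac13-\frac t4$, and then
\[
9\rho_2^3-24\rho_2^2-128\rho_2+256=0 .
\]
The condition $4tH(-1)>1$ forces $\rho_2>3.5$, which selects the largest root. For $d=3$ we solve \eqref{eq:t3}. Table~\ref{tab:values} collects the results; it evaluates these formulas and does not report CG runs. The standard CG error bound \cite{Saad} predicts that the iteration count is divided by the square root of the ratio, which is listed in the last column.

\begin{table}[h]
\centering
\caption{Limits as $h\to0$. `Smooth' refers to a bounded $C^1$ domain with a locally monotone staircase.}
\label{tab:values}
\medskip
\begin{tabular}{cllccc}
\hline
Type & domain & preconditioner & $\lambda_{\max}$ & ratio & $\sqrt{\text{ratio}}$\\
\hline\hline
2D & square & $M$ & 1.778 & 4.500 & 2.12\\
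 & smooth & $M$ & 1.807 & 4.428 & 2.10\\
 & any bounded & $B$ & 1.778 & 4.500 & 2.12\\
\hline
3D & cube & $M$ & 1.898 & 6.321 & 2.51\\
 & smooth & $M$ & 1.997 & 6.010 & 2.45\\
 & any bounded & $B$ & 1.898 & 6.321 & 2.51\\
\hline
\end{tabular}
\end{table}

The loss in the ratio is $1.6\%$ in 2D and $4.9\%$ in 3D, so the predicted doubling of the convergence speed survives on these smooth domains. As $d$ grows, $\rho_d/r_d$ tends to zero by \eqref{eq:rd} and \eqref{eq:asym}.

\section{Concluding remarks}
\label{sec:conc}

On every bounded $C^1$ domain the largest eigenvalue of the mass-preconditioned Laplacian is set by the boundary, and for small $h$ the number of eigenvalues above the Fourier bound is at least of the order of the number of boundary nodes. The resulting bound $\rho_d$ on the gain is sharp for $d=2,3$ and $d\ge100$. In 2D and 3D a local reweighting restores the gain of the cube on any bounded domain.

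Some cases remain open. For $4\le d\le99$ we have proved the bound $\rho_d$ but not that it is attained; Lemma~\ref{lem:disc} in those dimensions would suffice. For the ball in 3D the bound holds for all meshes, but we have shown convergence to $\rho_3$ only along a set of $n$ of density one. We have not treated discretizations that modify the Laplacian at the boundary.

\begin{thebibliography}{10}

\bibitem{Brandt} A. Brandt, \emph{Rigorous quantitative analysis of multigrid, I: Constant coefficients two-level cycle with $L_2$-norm}, SIAM J. Numer. Anal., 31 (1994), pp.~1695--1730.

\bibitem{GH2} C. Greif and Y. He, \emph{A closed-form multigrid smoothing factor for an additive Vanka-type smoother applied to the Poisson equation}, arXiv:2111.03190, 2021.

\bibitem{GH} C. Greif and Y. He, \emph{A note on using the mass matrix as a preconditioner for the Poisson equation}, arXiv:2111.03191, 2021.

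\bibitem{GS} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}, University of California Press, 1958.

\bibitem{GKS} B. Gustafsson, H.-O. Kreiss, and A. Sundstr\"om, \emph{Stability theory of difference approximations for mixed initial boundary value problems. II}, Math. Comp., 26 (1972), pp.~649--686.

\bibitem{HLW} Y. He, J. Liu, and X.-S. Wang, \emph{Optimized sparse approximate inverse smoothers for solving Laplacian linear systems}, arXiv:2206.05543, 2022.

\bibitem{Helton} J. W. Helton, \emph{Non-Euclidean functional analysis and electronics}, Bull. Amer. Math. Soc., 7 (1982), pp.~1--64.

\bibitem{ONeil} P. E. O'Neil, \emph{Hyperplane cuts of an $n$-cube}, Discrete Math., 1 (1971), pp.~193--195.

\bibitem{RR} B. Recht and C. R\'e, \emph{Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences}, arXiv:1202.4184, 2012.

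\bibitem{Saad} Y. Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, 2003.

\end{thebibliography}

\end{document}
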